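# Optimal rates for censored regression with slowly mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a right censored survival time and $X$ a covariate in $[0,1]^d$, observed along a stationary $\alpha$-mixing process with $\alpha(j)=O(j^{-\nu})$, $\nu>0$. We ask how large $\nu$ must be for $m(x)=\mathbb E(\phi(Y)|X=x)$ to be estimable, uniformly in $x$, as accurately as with independent data. Censoring is conditionally independent, and $\phi$ has bounded variation, has nonzero integral, and vanishes beyond a time that is reached with probability bounded away from zero. The design density is bounded above and below, pairs of covariates have bounded densities, and the conditional sub-distributions of the observations have smoothness $s$ in $x$.

We find the minimax rate, exactly if $s<d$ or $\nu\ge2$, and up to a logarithmic factor otherwise. The rate for independent data is attainable if and only if $\nu\ge2\min(s/d,1)$. The upper bound uses a version of Beran's estimator in which averages are replaced by medians over blocks of time. If $s<d$ and $\nu<1+d/s$, every estimator that ignores the order of the observations loses a power of $n$. Given an upper bound on $s$, a lower bound on $\nu$ and the other constants of the model, a data-driven bandwidth attains the minimax exponent unless $s>d$ and $\nu<2$. In that case we show that adaptation to both $s$ and $\nu$ is impossible.

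KEY WORDS: Adaptation, Beran estimator, censoring, median of means, minimax rate, nonparametric regression, strong mixing.

## 1 Introduction

The effect of a covariate $X$ on a survival time $Y$ is often summarized by

$$m(x)=\mathbb E(\phi(Y)|X=x),$$

where $\phi$ is known. Truncated conditional moments and the conditional distribution function (CDF) are of this form. Under right censoring, most estimators of $m$ are built on the conditional product-limit estimator of Beran (1981); see also Dabrowska (1987). For independent data, smoothness $s$ and dimension $d$, the best uniform rate in regression is

$$(\log n/n)^{s/(2s+d)}, \tag{1.1}$$

as shown by Stone (1982).

El Ghouch and Van Keilegom (2006) treated censored data from an $\alpha$-mixing process with $\alpha(j)=O(j^{-\nu})$, for $d=1$ and $s\in\{1,2\}$. They applied a local linear smoother to transformed responses, and controlled the transformation by a uniform bound for Beran's estimator. This bound requires $n^{-2\nu+7}h^{-3(2\nu+7)}(\log n)^{2\nu-3}\to0$, where $h$ is the bandwidth. It gives (1.1) for $s=2$ when $\nu>14$, and it does not cover the optimal bandwidth for $s=1$.

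For complete data, uniform rates of kernel estimators under $\alpha$-mixing were obtained by Liebscher (1996), Masry (1996), Bosq (1998) and Hansen (2008). Hansen's conditions become stronger with the dimension, and require in particular $\nu>d+1$. Under the more restrictive $\beta$-mixing, see Viennet (1997) for integrated risk and Escanciano (2020) for uniform rates. Deb and Mukherjee (2024) showed that empirical risk minimizers over sufficiently rich classes can keep their usual rates when the $\beta$-mixing coefficients are not summable. These are results on particular procedures. Minimax lower bounds that reflect dependence are known for regression with long-memory errors (Hall and Hart (1990), Yang (2001)). We know of none for the present problem under a restriction on the mixing rate.

In this paper we ask how much mixing the problem itself requires, whatever estimator is used. We work under multivariate versions of the assumptions of El Ghouch and Van Keilegom, stated in Section 2. There are three findings.

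First, (1.1) is attainable if and only if

$$\nu\ge2\min(s/d,1),$$

and we find the minimax exponent below this threshold (Sections 3 and 4). For $d=1$ and $s\in\{1,2\}$ the threshold is $2$. It decreases as the dimension grows, and for $d\ge2s$ it allows coefficients that are not summable.

Second, the order of the observations matters. Beran's estimator, and smoothers of transformed data with fixed tuning parameters, do not change when the sample is shuffled. No estimator with this property can attain (1.1) unless $\nu\ge1+d/s$, a condition that grows with the dimension (Section 5).

Third, a smooth regression function observed under slow mixing can look exactly like a rougher one observed under independence. This limits every bandwidth selector, and we give a selector that meets the limit up to a logarithmic factor (Section 6).

Our estimator uses medians of block means, an idea due to Nemirovsky and Yudin (1983). It has been applied to mixing data by Lerasle and Oliveira (2011) and, under $\alpha$-mixing, by Lovas and Tukora (2026). The two inequalities that we need for it do not involve censoring and are proved in the Appendix.

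## 2 The model

Let $(X_i,Y_i,C_i)$, $i\in\mathbb Z$, be a strictly stationary process, distributed at each time as $(X,Y,C)$. Its mixing coefficient $\alpha(j)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over events $E$ determined by the times $i\le0$ and $E'$ determined by the times $i\ge j$. We observe

$$W_i=(X_i,Z_i,\delta_i),\qquad Z_i=\min(Y_i,C_i),\quad \delta_i=I(Y_i\le C_i),\qquad i=1,\dots,n.$$

The covariate takes values in $J=[0,1]^d$ and has density $f_0$. Given $X=x$, the variables $Y$ and $C$ are nonnegative and independent, with continuous CDFs $F_x$ and $G_x$. Put $H^k_x(t)=P(Z\le t,\delta=k|X=x)$ for $k=0,1$, and $H_x=H_x^0+H_x^1$. The volume of a set $Q$ is written $|Q|$. Fix $\tau>0$.

**Assumption (A).**

(A1) $m_1\le f_0(x)\le M_1$ for $x\in J$.

(A2) $P(X_1\in Q,X_{1+j}\in Q)\le M_2|Q|^2$ for all cubes $Q\subset J$ and all $j\ge j_*$.

(A3) $\alpha(j)\le Aj^{-\nu}$ for $j\ge1$.

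(A4) For $t\le\tau$ and $k=0,1$, the function $x\mapsto H_x^k(t)$ is $\lceil s\rceil-1$ times differentiable. Its derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

(A5) $1-H_x(\tau)\ge\kappa$ for $x\in J$.

Condition (A2) holds, for some $M_2$, if the densities of $(X_1,X_{1+j})$, $j\ge j_*$, are uniformly bounded near the diagonal. This is what El Ghouch and Van Keilegom assume. We fix $A,M>0$, $j_*\ge1$, $0<m_1\le1/2$, $M_1\ge2$, $M_2\ge4$ and $0<\kappa\le1/4$. The numerical restrictions are used only in the lower bounds.

**Assumption ($\mathcal H$).** The function $\phi$ vanishes outside $[0,\tau]$, has bounded variation, and satisfies $\int_0^\tau\phi(t)dt\ne0$.

This assumption is in force throughout. Its last part is also used only in the lower bounds.

Let $\mathcal P(s,\nu)$ be the class of processes satisfying (A), and $\mathcal P_0(s)$ the subclass of i.i.d. processes. The norm $\|\cdot\|$ is the supremum over $x\in J$ and, where relevant, over $t\in[0,\tau]$ and $k=0,1$. The risk of an estimator $\hat m$ over a class $\mathcal P$ is

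$$\mathcal R_n(\hat m,\mathcal P)=\sup_{\mathcal P}\mathbb E\|\hat m-m\|.$$

The signs $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds that hold for large $n$, with constants that depend neither on $n$ nor on the process in the class.

Put $\sigma=s/d$ and

$$a=\min\Big(\frac{\sigma}{2\sigma+1},\,b\Big),\qquad
b=\begin{cases}\dfrac{\nu}{2\nu+2}&\text{if }\sigma<1,\\[2mm]
\dfrac{\sigma\nu}{2\sigma\nu+2}&\text{if }\sigma\ge1,\ \nu\ge1,\\[2mm]
\dfrac{\sigma\nu}{(\sigma+1)(\nu+1)}&\text{if }\sigma\ge1,\ \nu<1.\end{cases} \tag{2.1}$$

One checks that $a=\sigma/(2\sigma+1)$ if and only if $\nu\ge2\min(\sigma,1)$, and that $a<\min\{1/2,\nu/(\nu+1)\}$. Finally, let

$$\rho_n=(\log n/n)^a,$$

multiplied by $(\log n)^{1/2}$ in the single case $\nu=1<\sigma$.

## 3 Estimation of $F_x(t)$ and $G_x(t)$

Choose an integer $r\ge s-1$ and a number $0<\nu_0\le\min(\nu,1)$. Put

$$i_0=\lceil12/\nu_0^2\rceil,\quad R=2^{i_0+2},\quad L=\lceil32\log n\rceil,\quad B=RL,\quad \ell=\lfloor n/(2B)\rfloor,$$

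so that $\ell\asymp n/\log n$. Cut the first $2B\ell$ observations into $2B$ consecutive blocks of length $\ell$. For a function $g$, let $\mathrm{med}\{g(W)\}$ be the $B$th smallest of the $2B$ block averages of $g(W_i)$. For vectors and matrices this is done entry by entry.

Let $\mathcal B_n$ be the set of bandwidths $h\in\{1,1/2,1/4,\dots\}$ with $\ell h^d\ge\log n$. We always write $w=h^d$. Divide $J$ into cubes $Q$ of side $h$, with lowest corners $x_Q$. For $x\in Q$, let $p_Q(x)$ be the vector of monomials of degree at most $r$ in $(x-x_Q)/h$. Put $p_Q=0$ outside $Q$. All entries of $p_Q$ lie in $[0,1]$. Define

$$\hat\Gamma_Q=w^{-1}\mathrm{med}\{p_Q(X)p_Q(X)^T\},\qquad \hat\mu_Q^k(t)=w^{-1}\mathrm{med}\{p_Q(X)I(Z\le t,\delta=k)\},$$

and, for $x\in Q$,

$$\hat H_x^k(t)=p_Q(x)^T\hat\Gamma_Q^{-1}\hat\mu^k_Q(t).$$

We take $\hat H^k_x=0$ if $\hat\Gamma_Q$ is singular. With $\hat H_x=\hat H_x^0+\hat H_x^1$, let

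$$\hat\Lambda_x^k(t)=\int_{[0,t]}\frac{d\hat H_x^k(y)}{\max\{1-\hat H_x(y-),\kappa\}},\qquad
\hat F_x=1-e^{-\max(\hat\Lambda_x^1,0)},\qquad \hat G_x=1-e^{-\max(\hat\Lambda_x^0,0)}.$$

With $r=0$ and sample averages in place of medians, this is the exponential form of Beran's estimator with uniform weights on $Q$, apart from the truncation at $\kappa$.

The stochastic error will be measured by $e(h)$, where

$$e(h)^2=\frac1{\ell w}+\frac1{\ell w^2}\sum_{j=1}^q\min(w^2,j^{-\nu}),\qquad q=\lceil\ell^{1/(\nu+1)}\rceil. \tag{3.1}$$

Bounding the sum by $qw^2$, by $\int_0^\infty\min(w^2,y^{-\nu})dy$, or by $\sum_{j\le q}j^{-\nu}$, we get

$$e(h)^2-\frac1{\ell w}\le
\begin{cases}2\ell^{-\nu/(\nu+1)}&\text{for all }\nu,\\
\frac{\nu}{\nu-1}\,\ell^{-1}w^{-2/\nu}&\text{for }\nu>1,\\
(1+\log q)\,\ell^{-1}w^{-2}&\text{for }\nu=1,\\
\frac2{1-\nu}\,\ell^{-2\nu/(\nu+1)}w^{-2}&\text{for }\nu<1.\end{cases} \tag{3.2}$$

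**Lemma 3.1** *Assume (A). There is a constant $K_1$, depending on $d$, $r$ and the fixed constants of (A) but not on $s$ or $\nu$, such that the following holds for large $n$. Outside an event of probability $\lesssim n^{-1/2}+n^{-\nu/(\nu+1)}$, and simultaneously for all $h\in\mathcal B_n$,*

$$\|\hat H^k-H^k\|\le K_1\{h^s+e(h)\},$$

*and each $\hat H_x^k$ has total variation at most $K_1$ on $[0,\tau]$.*

**Proof.** Choose $0=t_0\le\dots\le t_n=\tau$ with $P(t_{i-1}<Z\le t_i)\le1/n$. For all $h\in\mathcal B_n$ and all cubes $Q$ of side $h$, list the entries $g$ of $p_Q(X)p_Q(X)^T$ and of the vectors $p_Q(X)I(Z\le t_i,\delta=k)$. Their number is $N\lesssim n^2$, so $2N\le n^3$ for large $n$. Each satisfies $0\le g\le I(X\in Q)$.

Call a block bad for $g$ if its average differs from $\mathbb Eg$ by more than $8K_0we(h)$, with $K_0$ as in Lemma 7.1. By that lemma and Markov's inequality, this has probability at most $1/8$. Apply Lemma 7.2 to the odd blocks and to the even blocks, with $\bar\alpha=A\ell^{-\nu}$. Every $g$ then has fewer than $B$ bad blocks in all, outside an event of probability

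$$\lesssim n^{\nu_0^2/4}\{n^{-1}+(\log n)^{\nu+1}n^{-\nu}\}\lesssim n^{-1/2}+n^{-\nu/(\nu+1)}.$$

In the last step we used $\nu-\nu/(\nu+1)\ge\nu_0^2/2$. Outside this event, $|\mathrm{med}\{g\}-\mathbb Eg|\le8K_0we(h)$ for all $g$ in the list.

Define $\Gamma_Q$ and $\mu_Q^k(t)$ as above, with expectations in place of medians. The entries of $\hat\mu_Q^k$ and $\mu_Q^k$ are nondecreasing in $t$. Between consecutive points $t_i$, those of $\mu_Q^k$ increase by at most $1/(nw)\le e(h)$. Hence all entries of $\hat\Gamma_Q-\Gamma_Q$ and of $\hat\mu^k_Q(t)-\mu_Q^k(t)$, $t\le\tau$, are at most $(8K_0+1)e(h)$ in absolute value.

By (A1), the entries of $\Gamma_Q$ and $\mu_Q^k$ are at most $M_1$, and the eigenvalues of $\Gamma_Q$ are bounded below by a positive constant depending on $m_1,d,r$. By the first line of (3.2), $e(h)\to0$ uniformly on $\mathcal B_n$. So $\hat\Gamma_Q^{-1}$ is bounded, and $\hat H_x^k(t)$ is within a constant multiple of $e(h)$ of $p_Q(x)^T\Gamma_Q^{-1}\mu_Q^k(t)$.

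The latter is the projection of $x\mapsto H_x^k(t)$ on the polynomials of degree at most $r$, in $L_2(Q,f_0)$. This projection reproduces such polynomials and is bounded in the supremum norm. By (A4) and Taylor's formula, it differs from $H_x^k(t)$ by at most a constant multiple of $h^s$. None of these constants depends on $\nu$ or on $s\le r+1$.

Finally, $\hat H_x^k$ is a combination, with bounded coefficients, of the bounded monotone entries of $\hat\mu_Q^k$. This bounds its variation. □

**Theorem 3.1** *Let $h\in\mathcal B_n$ satisfy $h\asymp(\log n/n)^{a/s}$. Then*

$$\sup_{\mathcal P(s,\nu)}\mathbb E\big(\|\hat F-F\|+\|\hat G-G\|\big)\lesssim\rho_n.$$

**Proof.** Let $\Lambda_x^k(t)=\int_0^tdH_x^k/(1-H_x)$, so that $1-F_x=e^{-\Lambda_x^1}$ and $1-G_x=e^{-\Lambda_x^0}$ on $[0,\tau]$. Write

$$\hat\Lambda_x^k(t)-\Lambda_x^k(t)=\int_{[0,t]}\Big(\frac1{\max\{1-\hat H_x(y-),\kappa\}}-\frac1{1-H_x(y)}\Big)d\hat H_x^k(y)+\int_{[0,t]}\frac{d(\hat H_x^k-H_x^k)}{1-H_x}.$$

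Use (A5) and the bound on the variation for the first term, and integrate by parts in the second. When the conclusions of Lemma 3.1 hold, this gives, for all $h\in\mathcal B_n$,

$$\|\hat F-F\|+\|\hat G-G\|\lesssim\|\hat H^k-H^k\|. \tag{3.3}$$

For the chosen bandwidth, $w\asymp\ell^{-a/\sigma}$ and $h^s\asymp\ell^{-a}$. Also $(\ell w)^{-1/2}\lesssim\ell^{-a}$, because $a\le\sigma/(2\sigma+1)$. Use the first line of (3.2) if $\sigma\le1$, and one of the other three if $\sigma>1$. In each case $a\le b$ gives $e(h)\lesssim\rho_n$. The exceptional event has probability $\lesssim\rho_n$, and the estimators take values in $[0,1]$. □

## 4 Estimation of $m(x)$

Since $F_x$ is continuous, we may take $\phi$ right continuous on $[0,\tau]$. Integration by parts then suggests the estimator

$$\hat m(x)=\phi(\tau)\hat F_x(\tau)-\int_{(0,\tau]}\hat F_x(t)\,d\phi(t). \tag{4.1}$$

The same formula with $F_x$ gives $m(x)$, so that $\|\hat m-m\|\lesssim\|\hat F-F\|$. The following is our main result.

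**Theorem 4.1** *Let $s>0$, $\nu>0$ and $d\ge1$.*

*(i) With the bandwidth of Theorem 3.1, the estimator (4.1) satisfies $\mathcal R_n(\hat m,\mathcal P(s,\nu))\lesssim\rho_n$.*

*(ii) With the infimum taken over all estimators,*

$$\inf_{\tilde m}\mathcal R_n(\tilde m,\mathcal P(s,\nu))\gtrsim\Big(\frac{\log n}n\Big)^{\sigma/(2\sigma+1)}+\begin{cases}(\log n/n)^b&\text{if }\sigma<1,\\ n^{-b}&\text{if }\sigma\ge1.\end{cases}$$

**Corollary 4.1** *The minimax risk over $\mathcal P(s,\nu)$ is of exact order $(\log n/n)^a$ if $s<d$ or $\nu\ge2$. Otherwise it is of this order up to a power of $\log n$. It is of the order (1.1) if and only if $\nu\ge2\min(s/d,1)$.*

Part (i) follows from Theorem 3.1. For part (ii), and for Sections 5 and 6, we need a family of examples.

Let the $C_i$ be i.i.d. uniform on $[0,2\tau]$ and independent of everything else. Let $F^+$ be uniform on $[0,2\tau]$ and $F^-$ uniform on $[\tau,2\tau]$. For a function $\vartheta:J\to[-1,1]$, we say that the response has *profile* $\vartheta$ if

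$$F_x=\frac{1+\vartheta(x)}2F^++\frac{1-\vartheta(x)}2F^-.$$

Then (A5) holds, $H_x^k(t)$ is affine in $\vartheta(x)$, and

$$m(x)=c_\phi\{1+\vartheta(x)\},\qquad c_\phi=\frac1{4\tau}\int_0^\tau\phi(t)dt\ne0.$$

Fix a smooth function $\psi\ge0$ with compact support in $(0,1)^d$ and maximum $1$. For a cube $Q$ of side $h$, put $\psi_Q(x)=\psi((x-x_Q)/h)$. A multiple of $\psi_Q$ is a profile satisfying (A4) as soon as its height is at most $c_1h^s$, for a small constant $c_1$. In the examples $1/h$ is an integer, and $Q$ belongs to the partition of $J$ into cubes of side $h$.

Dependence is introduced by a hidden stationary Markov chain $\xi_i$ on a finite set containing a state $0$. Its law $\mu$ satisfies $\mu(0)=1-\pi$. At each step the chain is redrawn from $\mu$ with probability $1/T$, and otherwise it does not move. Given the chain, the pairs $(X_i,Y_i)$ are independent, with design density $f^\xi$ and profile $\vartheta^\xi$ in state $\xi$. We call this a *switching process*, and we always take

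$$T=c_2\pi^{-1/\nu},\qquad c_2=\nu^{-1}(A/2)^{1/\nu}. \tag{4.2}$$

**Lemma 4.1** *Suppose that $1\le T\le n$. A switching process satisfies (A3). Its design density is $f_0=\sum\mu(\xi)f^\xi$ and its profile is $\sum\mu(\xi)f^\xi\vartheta^\xi/f_0$. If $f_0\equiv1$ and $\sum\mu(\xi)f^\xi(u)f^\xi(v)\le4$ for all $u,v$, it satisfies (A1) and (A2). The expected number of draws from $\mu$ at times $1,\dots,n$, counting $\xi_1$, is at most $2n/T$.*

**Proof.** With probability $(1-1/T)^j$ there is no redraw between times $1$ and $1+j$. Otherwise $\xi_{1+j}$ is independent of $\xi_1$. So the total variation distance between the law of $(\xi_1,\xi_{1+j})$ and $\mu\otimes\mu$ is

$$(1-1/T)^j\Big\{1-\sum\mu(\xi)^2\Big\}\le2\pi e^{-j/T}\le2\pi(\nu T/j)^\nu=Aj^{-\nu}.$$

By the Markov property, this bounds the $\beta$-mixing coefficient of the process, and hence $\alpha(j)$. Likewise, the density of $(X_1,X_{1+j})$ is a convex combination of $f_0(u)f_0(v)$ and $\sum\mu(\xi)f^\xi(u)f^\xi(v)$. The other statements are immediate. □

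**Proof of Theorem 4.1(ii).** We use the following case of Theorem 2.5 in Tsybakov (2009). Let $P_0,\dots,P_{2N}$, $N\ge1$, be laws of the sample whose regression functions are at mutual distance at least $\Delta$. If the Kullback–Leibler divergence of each of them from $P_0$ is at most $\log(2N)/16$, then the minimax risk is at least $\Delta/8$. We also use that a random sign with mean $\epsilon$ has divergence at most $\epsilon^2$ from a symmetric sign.

The first term is classical. Take i.i.d. data with uniform design, $h\asymp(\log n/n)^{1/(2s+d)}$, and the profiles $0$ and $\pm ch^s\psi_Q$ for the $N=1/w$ cubes $Q$. The divergences are at most $c^2nh^{2s+d}$, which is below $\log(2N)/16$ for small $c$.

For the second term, let $D$ be the union of $N$ cubes $Q_1,\dots,Q_N$. Suppose that $\pi\le\min(|D|^2,1/4)$, and put $\theta=\pi/|D|$, so that $\theta\le1/2$. The nonzero states are the vectors $\xi\in\{-1,1\}^N$. Let

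$$f^0=\frac{1-\theta I_D}{1-\pi},\quad\vartheta^0=0,\qquad f^\xi=\frac{I_D}{|D|},\quad\vartheta^\xi=\sum_{j=1}^N\xi^{(j)}\psi_{Q_j}\quad(\xi\ne0).$$

Then $f_0\equiv1$, and

$$\sum\mu(\xi)f^\xi(u)f^\xi(v)\le(1-\pi)^{-1}+\pi/|D|^2\le3.$$

Under $P_0$, the coordinates of a nonzero draw are independent symmetric signs, and the profile is $0$. Under the alternative $(j,\pm)$, the $j$th coordinate has mean $\pm\epsilon$ instead, and the profile is $\pm\theta\epsilon\psi_{Q_j}$.

The sample is generated from the redraw times and the draws by a mechanism that is the same under all hypotheses. Each draw contributes at most $\pi\epsilon^2$ to the divergence. By Lemma 4.1 and (4.2), the risk is therefore $\gtrsim\theta\epsilon$, provided that

$$\theta\epsilon\le c_1w^\sigma\qquad\text{and}\qquad2c_2^{-1}n\pi^{1+1/\nu}\epsilon^2\le\log(2N)/16. \tag{4.3}$$

Choose the parameters as follows, where $c$ is a small constant.

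| Case | order of $w$ | $\pi$ | $N$ | $\epsilon$ |
|---|---|---|---|---|
| $\sigma<1$ | $(\log n/n)^{b/\sigma}$ | $w^{2\sigma}$ | $\lceil w^{\sigma-1}\rceil$ | $c$ |
| $\sigma\ge1,\ \nu\ge1$ | $n^{-b/\sigma}$ | $w^2$ | $1$ | $cw^{\sigma-1}$ |
| $\sigma\ge1,\ \nu<1$ | $n^{-b/\sigma}$ | $w^{\sigma+1}$ | $1$ | $c$ |

In each row $\pi\le(Nw)^2$, $\pi\to0$, $T\to\infty$, $T=o(n)$ and $cw^\sigma/2\le\theta\epsilon\le cw^\sigma$. The quantity $n\pi^{1+1/\nu}\epsilon^2$ is of order $c^2\log n$ in the first row, where $\log(2N)\asymp\log n$. It is of order $c^2$ in the other two rows. So (4.3) holds for small $c$, and the risk is $\gtrsim w^\sigma$. □

**Remark 4.1**
The examples in this proof have a uniform design and satisfy (A3) for the $\beta$-mixing coefficients. Assuming a smooth design density, or $\beta$-mixing, therefore does not improve the bound. As usual in minimax theory, the examples change with $n$. Taking $\phi=I_{[0,\tau]}$ gives the same lower bound for $\|\hat F-F\|$, and exchanging the roles of $Y$ and $C$ gives it for $\|\hat G-G\|$. The proof does not use the loss of information due to censoring, so the bound also holds for complete data.

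**Remark 4.2**
For $s\ge d$ and $\nu<2$, the bounds in Theorem 4.1 differ by a power of $\log n$. We have not determined the correct power.

## 5 Estimators that ignore the time order

Call an estimator *symmetric* if it is invariant under permutations of $W_1,\dots,W_n$. Beran's estimator is symmetric. So is the estimator of El Ghouch and Van Keilegom, in any dimension and for any of their transformations, when the tuning parameters are fixed or chosen by a symmetric rule. The estimator (4.1) is not symmetric, and the next result shows that this is needed.

**Theorem 5.1** *Let $s>0$, $\nu>0$ and $d\ge1$. With the infimum taken over all symmetric estimators,*

$$\inf_{\tilde m}\mathcal R_n(\tilde m,\mathcal P(s,\nu))\gtrsim n^{-\sigma\nu/\{(\sigma+1)(\nu+1)\}}.$$

*In particular, a symmetric estimator can attain (1.1) only if $\nu\ge1+d/s$. If $s<d$ and $\nu<1+d/s$, its risk exceeds the minimax risk by a power of $n$.*

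**Proof.** The idea is that a burst of observations in one cube looks, after shuffling, like a real feature of $m$.

Take $w\asymp n^{-\nu/\{(\sigma+1)(\nu+1)\}}$ and $\pi=w^{\sigma+1}$. By (4.2), $T\asymp n^{1/(\nu+1)}\asymp n\pi$. Let $P_1$ be the switching process whose nonzero states are the pairs $(Q,z)$, $z=\pm1$, all equally likely. In state $0$ the design is uniform and the profile is $0$. In state $(Q,z)$ the design is uniform on $Q$ and the profile is $zc\psi_Q$, for a small constant $c$. Then $f_0\equiv1$, the profile is $0$, and

$$\sum\mu(\xi)f^\xi(u)f^\xi(v)\le1+\pi/w\le2.$$

So $P_1\in\mathcal P(s,\nu)$. Denote its regression function by $m^{(1)}$.

For $T/n\le p\le2T/n$, let $P_{Q,z,p}$ be the i.i.d. process in which each observation comes from state $(Q,z)$ with probability $p$, and from state $0$ otherwise. Since $p/w\asymp w^\sigma\to0$, its design density lies in $[1/2,2]$. Its profile is

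$$zc\,\frac{p/w}{1-p+p/w}\,\psi_Q.$$

For small $c$ this process belongs to $\mathcal P_0(s)$, and its regression function satisfies $\|m_{Q,z,p}-m^{(1)}\|\gtrsim w^\sigma$.

Draw $Q$, $z$ and $p$ independently and uniformly, and write $\bar P$ for the resulting mixture. Let $V$ be the number of observations that come from state $(Q,z)$. For every $v$,

$$\bar P(V=v)\le\frac nT\int_0^1\binom nv p^v(1-p)^{n-v}dp\le\frac1T.$$

Moreover $\bar{\mathbb E}V=3T/2$ and $\bar P(V=0)\le e^{-T}$. Hence $\bar P(1\le V\le4T)\ge1/2$ for large $n$.

Under $P_1$, let $E_v$ be the event that the chain is in state $0$ at times $1,\dots,n$, except for one stretch of exactly $v$ consecutive times in $\{2,\dots,n-1\}$ spent in a single nonzero state. For $1\le v\le4T$,

$$P_1(E_v)\ge(n-v-1)(1-\pi)^2\Big(1-\frac\pi T\Big)^n\,\frac\pi T\,\Big(1-\frac1T\Big)^{v-1}\frac1T\gtrsim\frac1T,$$

because $n\pi/T\asymp1$. Up to the order of the observations, the sample has the same law under $P_1$ given $E_v$ as under $\bar P$ given $V=v$. The events $E_v$ are disjoint. So for a symmetric $\tilde m$,

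$$\bar{\mathbb E}\big[\|\tilde m-m^{(1)}\|\,I(1\le V\le4T)\big]\lesssim\mathbb E_1\|\tilde m-m^{(1)}\|.$$

The triangle inequality now gives

$$w^\sigma\lesssim\bar{\mathbb E}\|\tilde m-m_{Q,z,p}\|+\mathbb E_1\|\tilde m-m^{(1)}\|\le2\mathcal R_n(\tilde m,\mathcal P(s,\nu)).$$

The exponent obtained is smaller than $\sigma/(2\sigma+1)$ if and only if $\nu<1+1/\sigma$. It is smaller than $\nu/(2\nu+2)$ if and only if $\sigma<1$. This proves the last two statements. □

**Remark 5.1**
Take $s=2$ and $d=5$. The estimator (4.1) attains the rate $(\log n/n)^{2/9}$ for every $\nu\ge4/5$, whereas a symmetric estimator needs at least $\nu\ge7/2$. At $\nu=1$, no symmetric estimator has a worst-case rate faster than $n^{-1/7}$.

## 6 Parameters selection

The bandwidth in Theorem 3.1 depends on $s$ and $\nu$. We now select it by the method of Lepski (1991), calibrated as if the data were independent. Write $\hat H^k[h]$ for the estimator with bandwidth $h$. Let $\hat h$ be the largest $h\in\mathcal B_n$ such that

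$$\|\hat H^k[h]-\hat H^k[h']\|\le\lambda(\ell h'^d)^{-1/2}\qquad\text{for all }h'\in\mathcal B_n\text{ with }h'\le h.$$

Here $\lambda\ge8K_1$ is a constant, with $K_1$ as in Lemma 3.1. Let $\hat m^*$ be the estimator (4.1) with bandwidth $\hat h$. It uses $r$, $\nu_0$ and the fixed constants of (A), but not $s$ or $\nu$.

**Theorem 6.1** *For all $0<s\le r+1$ and $\nu\ge\nu_0$,*

$$\mathcal R_n(\hat m^*,\mathcal P(s,\nu))\lesssim(\log n/n)^{a^*},\qquad a^*=\begin{cases}\sigma/(2\sigma+1)&\text{if }\nu\ge2\min(\sigma,1),\\ \nu/(2\nu+2)&\text{otherwise.}\end{cases}$$

*Thus $a^*=a$, unless $s>d$ and $\nu<2$.*

**Proof.** Put $\gamma_n=\ell^{-\nu/(2\nu+2)}$ if $\nu<2$, and $\gamma_n=0$ if $\nu\ge2$. The first two lines of (3.2) give

$$e(h)\le\sqrt3\,\{(\ell h^d)^{-1/2}+\gamma_n\}.$$

Let $h_*$ be the largest $h\in\mathcal B_n$ with $h^s+\gamma_n\le(\ell h^d)^{-1/2}$. For large $n$ this inequality holds at the smallest element of $\mathcal B_n$ and fails at $h=1$. So $h_*$ exists and $2h_*\in\mathcal B_n$.

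Suppose that the conclusions of Lemma 3.1 hold. For all $h\le h_*$ in $\mathcal B_n$,

$$\|\hat H^k[h]-H^k\|\le4K_1(\ell h^d)^{-1/2}.$$

Hence $h_*$ passes the test and $\hat h\ge h_*$. The definition of $\hat h$ then yields

$$\|\hat H^k[\hat h]-H^k\|\le(\lambda+4K_1)(\ell h_*^d)^{-1/2}.$$

Put $y=\{\ell(2h_*)^d\}^{-1/2}$. By the maximality of $h_*$, we have $y<(\ell y^2)^{-\sigma}+\gamma_n$. Therefore

$$y\lesssim\ell^{-\sigma/(2\sigma+1)}+\gamma_n\lesssim\ell^{-a^*}.$$

We conclude by (3.3), which holds for all bandwidths at once. The exceptional event is negligible, as in Theorem 3.1. □

For $s>d$ and $\nu<2$ we have $a^*<a$. This loss is not due to our selection rule.

**Theorem 6.2** *Let $s>0$, $\nu>0$ and $d\ge1$. Every estimator $\tilde m$ satisfies*

$$\mathcal R_n(\tilde m,\mathcal P(s,\nu))+\mathcal R_n(\tilde m,\mathcal P_0(d))\gtrsim n^{-\nu/(2\nu+2)}.$$

**Proof.** Take $\pi=w^2$, with $w$ equal to a sufficiently small multiple of $n^{-\nu/(2\nu+2)}$, up to the rounding of $1/h$. Then $1\le T\le n$ and $2n\pi/T\le1/2$. Fix a cube $Q$, and let $P_1$ be the switching process with two states given by

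$$f^1=\frac{I_Q}w,\quad\vartheta^1=c\psi_Q,\qquad f^0=\frac{1-wI_Q}{1-\pi},\quad\vartheta^0=-\frac{cw}{1-w}\psi_Q.$$

Its design is uniform, its profile is $0$, and $\sum\mu(\xi)f^\xi(u)f^\xi(v)\le3$. So $P_1\in\mathcal P(s,\nu)$.

Let $P_0$ be the i.i.d. process that always uses state $0$. Its design density lies in $[1/2,2]$, and its profile has height at most $2ch^d$. So $P_0\in\mathcal P_0(d)$ for small $c$. The two regression functions satisfy $\|m^{(0)}-m^{(1)}\|\gtrsim w$.

By Lemma 4.1, the chain avoids state $1$ at times $1,\dots,n$ with probability at least $1/2$. Given this event, the sample has law $P_0$. Hence

$$2\,\mathbb E_1\|\tilde m-m^{(1)}\|\ge\mathbb E_0\|\tilde m-m^{(1)}\|\ge\|m^{(0)}-m^{(1)}\|-\mathbb E_0\|\tilde m-m^{(0)}\|.\qquad\square$$

**Remark 6.1**
The minimax rate over $\mathcal P_0(d)$ is $(\log n/n)^{1/3}$, and $\nu/(2\nu+2)<1/3$ when $\nu<2$. So an estimator that attains this rate, even up to logarithms, has risk $\gtrsim n^{-\nu/(2\nu+2)}$ over $\mathcal P(s,\nu)$, however large $s$ is. Among such estimators, the exponent $a^*$ cannot be improved.

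**Remark 6.2**
Our results concern rates only. The constants $R$ and $\lambda$ supplied by the proofs are far too large for practical use, and we have not studied their calibration in finite samples.

## 7 Appendix

This appendix contains the two inequalities used in Lemma 3.1. The first bounds the error of one block average in $L_1$. It combines the classical covariance bound for kernel estimators (Bosq (1998)) with a martingale approximation of the kind used by Rio (2017). Working in $L_1$ allows the sum in (3.1) to stop at $q$ instead of $\ell$, which is needed when the coefficients decay slowly.

**Lemma 7.1** *Assume (A1)–(A3). Let $Q$ be a cube of side $h$ and let $0\le g(W)\le I(X\in Q)$. There is a constant $K_0$, depending only on $A,M_1,M_2,j_*$, such that*

$$\mathbb E\Big|\ell^{-1}\sum_{i=1}^\ell g(W_i)-\mathbb Eg(W)\Big|\le K_0\,w\,e(h).$$

**Proof.** The covariance of $g(W_1)$ and $g(W_{1+j})$ is bounded in absolute value by $M_1w$ for $j\ge0$, by $\max(M_2,M_1^2)w^2$ for $j\ge j_*$, and by $Aj^{-\nu}$ for $j\ge1$. So any sum $U$ of at most $q$ consecutive centred terms satisfies

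$$\mathbb EU^2\le Kqv,\qquad v=w+\sum_{j=1}^q\min(w^2,j^{-\nu})=\ell w^2e(h)^2,$$

where $K$ depends only on $A,M_1,M_2,j_*$.

Cut the centred sum into $n_0=\lceil\ell/q\rceil\le2\ell/q$ consecutive sums $U_1,\dots,U_{n_0}$, all of length $q$ except perhaps the last. Let $V_i$ be the conditional expectation of $U_i$ given the observations up to the end of $U_{i-2}$, with $V_1=V_2=0$. The variables $U_i-V_i$ with indices of the same parity are orthogonal. Hence

$$\mathbb E\Big|\sum_i(U_i-V_i)\Big|\le2(n_0Kqv)^{1/2}\le2(2K\ell v)^{1/2}.$$

Next, $\mathbb E|V_i|=\mathrm{Cov}(U_i,\mathrm{sign}\,V_i)$. Splitting $U_i$ according to whether $|U_i|\le y$, we bound this covariance by $4yAq^{-\nu}+2Kqv/y$. The choice $y^2=Kq^{1+\nu}v/A$ gives $\mathbb E|V_i|\le6(AKq^{1-\nu}v)^{1/2}$. Since $q^{\nu+1}\ge\ell$,

$$\sum_i\mathbb E|V_i|\le12(AK\ell^2q^{-\nu-1}v)^{1/2}\le12(AK\ell v)^{1/2}.$$

Adding the two bounds and dividing by $\ell$ completes the proof. □

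The second inequality controls many medians at once. A union bound over $N$ medians would produce the term $N\bar\alpha$, which is too large when $\nu$ is small. We reduce it to order $N^{1/i_0}\bar\alpha$ by a doubling argument in the spirit of Hoffmann-Jørgensen (1974).

We use the following covariance inequality, of the type given by Dehling (1983). Let $u$ and $v$ be random vectors in $\mathbb R^N$ that take finitely many values, each of squared Euclidean norm at most $y$. If their $\sigma$-fields have mixing coefficient at most $\bar\alpha$, then

$$|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le8\bar\alpha y. \tag{7.1}$$

Indeed, Grothendieck's inequality, with constant less than $2$ (Krivine (1979)), bounds the left side by $2y$ times the largest covariance between $\pm1$-valued functions of $u$ and of $v$. Such a covariance is at most $4\bar\alpha$.

**Lemma 7.2** *Let $i_0,L\ge1$ be integers, $R=2^{i_0+2}$ and $B=RL$. Let $S_1,\dots,S_B$ be random subsets of $\{1,\dots,N\}$ with $P(j\in S_i)\le1/8$ for all $i$ and $j$. Suppose that, for each $i$, the mixing coefficient between $(S_1,\dots,S_i)$ and $(S_{i+1},\dots,S_B)$ is at most $\bar\alpha$. Then the probability that some $j$ belongs to at least $B/2$ of the sets is at most*

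$$R\,2^R(2N)^{1/i_0}\{e^{-L/32}+(2L+8)\bar\alpha\}.$$

**Proof.** Divide the sets into $R$ consecutive groups of size $L$. Let $S'_k$ consist of those $j$ that belong to at least $L/4$ sets of the $k$th group.

Fix $j$ and a group, and consider the $L$ indicators $I(j\in S_i)$. Each takes two values, so replacing it by a copy independent of its predecessors changes the joint law of that indicator and its predecessors by at most $2\bar\alpha$ in total variation. By induction, the law of all $L$ indicators is within $2L\bar\alpha$ of the product of its marginals. Hoeffding's inequality gives

$$P(j\in S_k')\le p:=e^{-L/32}+2L\bar\alpha.$$

An element that belongs to at least $B/2$ of the $S_i$ belongs to at least $R/4=2^{i_0}$ of the $S_k'$.

Put $\theta=(2N)^{-1/i_0}$. For $I\subset\{1,\dots,R\}$, let $S'_I=\bigcap_{k\in I}S_k'$. We claim that, if $I$ has $2^i$ elements,

$$P(\#S_I'>N\theta^i)\le(2^i-1)(p+8\bar\alpha)/\theta. \tag{7.2}$$

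This is clear for $i=0$. For $i\ge1$, split $I$ into its lower half $I_1$ and its upper half $I_2$, and put $y=N\theta^{i-1}$. Let $u$ be the indicator vector of $S'_{I_1}$ if this set has at most $y$ elements, and let $u=0$ otherwise. Define $v$ from $S'_{I_2}$ in the same way.

The coordinates of $\mathbb Eu$ are at most $p$, and those of $\mathbb Ev$ sum to at most $y$. By (7.1), $\mathbb E\langle u,v\rangle\le(p+8\bar\alpha)y$. Hence

$$P(\langle u,v\rangle>\theta y)\le(p+8\bar\alpha)/\theta.$$

If both $S'_{I_1}$ and $S'_{I_2}$ have at most $y$ elements, then $\#S'_I=\langle u,v\rangle$. So (7.2) follows by induction.

For $i=i_0$ we have $N\theta^{i}=1/2$, and (7.2) bounds the probability that $S_I'$ is nonempty. Summing over the at most $2^R$ choices of $I$ proves the lemma. □

## References

Beran, R. (1981). *Nonparametric regression with randomly censored survival data.* Technical report, Univ. California, Berkeley.

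Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes.* Springer, New York.

Dabrowska, D. M. (1987). Nonparametric regression with censored survival time data. *Scand. J. Statist. 14*, 181–197.

Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dehling, H. (1983). Limit theorems for sums of weakly dependent Banach space valued random variables. *Z. Wahrsch. Verw. Gebiete 63*, 393–432.

El Ghouch, A. and I. Van Keilegom (2006). *Nonparametric regression with dependent censored data.* Technical Report 0633, IAP Statistics Network.

Escanciano, J. C. (2020). Uniform rates for kernel estimators of weakly dependent data. arXiv:2005.09951.

Hall, P. and J. D. Hart (1990). Nonparametric regression with long-range dependence. *Stoch. Process. Appl. 36*, 339–351.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory 24*, 726–748.

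Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math. 52*, 159–186.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math. 31*, 16–30.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl. 35*, 454–466.

Lerasle, M. and R. I. Oliveira (2011). Robust empirical mean estimators. arXiv:1112.3914.

Liebscher, E. (1996). Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. *Stoch. Process. Appl. 65*, 69–80.

Lovas, A. and M. Tukora (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Masry, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. *J. Time Ser. Anal. 17*, 571–599.

Nemirovsky, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

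Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist. 10*, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields 107*, 467–492.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli 7*, 633–655.
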